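# Identifying and testing subgroup treatment effects in the Cox model without subgroup labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgroup analyses of a survival trial fit a Cox model with a treatment-by-subgroup interaction for each of several baseline variables. We ask how many of these models can be correct at once, and whether the population treatment effect they define depends on the variable. For two subgroups, we prove that the survival curves of the two arms, provided they differ, determine the prevalence and all coefficients up to explicit symmetries. The baseline hazard is unknown and no subgroup labels are used. Among models with finitely many subgroups, the distribution of the relative hazard in each arm is determined if and only if the two curves satisfy no polynomial relation. It follows that consistency can be tested for a subgroup that was never recorded. We give a test with guaranteed finite-sample level and prove that it attains the optimal separation rate, which is $n^{-1/2}$, $n^{-1/4}$ or $n^{-1/8}$ according to an explicit partition of the parameter space. A calculation motivated by the CANTOS trial shows how little information remains without labels at a realistic sample size.

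## 1 Introduction

The report of a clinical trial usually examines the treatment effect by sex, age group, region and further baseline variables. Koletzko et al. (2026) turn such an examination into an equivalence test. They assume a Cox model with treatment, subgroup and interaction coefficients $\beta_T,\beta_S,\beta_{TS}$, and they compare the subgroup effects with the population effect $\mathrm{HR}_{pop}=\beta_T+p\beta_{TS}$, where $p$ is the subgroup prevalence. This quantity is defined through one particular subgroup variable. If the model holds for sex and also for age group, do the two analyses refer to the same population effect? More generally, what does the model for one variable imply about the model for another?

It is well known that a Cox model is usually destroyed when a covariate is omitted (Ford et al., 1995), and that a mixture of subgroups need not have a constant hazard ratio (Ding et al., 2016). These results compare nested models. Two different subgroup variables lead to non-nested models, each with its own unknown baseline hazard, that must produce the same two population survival curves. The question is therefore one of identification in a mixture model.

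The closest identification results concern the mixed proportional hazards model (Elbers and Ridder, 1982; Heckman and Singer, 1984). They allow very general frailty distributions, but the frailty multiplies the hazard in the same way in both arms. In our notation, they impose $\beta_{TS}=0$ on every candidate model. Results based on identifiable component families (Teicher, 1963; Liu, 2026) do not apply either, because with an unknown baseline hazard a single survival curve says nothing about the mixing distribution. Wu et al. (2016) and Fei et al. (2024) develop likelihood inference for Cox regression with latent classes and class-specific effects. We are not aware of a characterization of what a single binary treatment identifies in such models.

We give this characterization in three steps.

1. For two subgroups, distinct population curves determine $(p,\beta_T,\beta_S,\beta_{TS})$ up to explicit symmetries. Two binary variables can thus both satisfy the model only if they have essentially the same parameters, and they always give the same $\mathrm{HR}_{pop}$.
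2. For finitely many subgroups, identification holds exactly when the two curves are algebraically independent. If they are dependent and distinct, $\mathrm{HR}_{pop}$ is not even bounded. Three subgroups suffice for this failure.
3. For an unrecorded binary subgroup, we determine which consistency margins can be established and at which optimal rate.

The main tool for the first two steps is the theorem of Ax (1971). The third step follows the modulus-of-continuity approach of Donoho and Liu (1991). Slow rates of a similar kind are known for mixtures with a known kernel (Chen, 1995; Heinrich and Kahn, 2018) and for parametric models with singular information (Rotnitzky et al., 2000). Formal statements and all proofs are given in the Supplementary Material.

## 2 Identification for two subgroups

We consider a trial on $[0,\tau]$ with treatment indicator $X_T$ and subgroup indicator $X_S$. The two are independent by randomization, and $\mathbb P(X_S=1)=p\in(0,1)$. The model of Koletzko et al. (2026) is

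$$h(t\mid X_T=a,X_S=s)=h_0(t)\lambda_{as},\qquad \lambda_{as}=\exp(\beta_Ta+\beta_Ss+\beta_{TS}as). \tag{2.1}$$

We write $\eta=(p,\beta_T,\beta_S,\beta_{TS})$, $p_0=1-p$, $p_1=p$ and $H(t)=\int_0^th_0$, and we assume $0<H(\tau)<\infty$. The population survival curve in arm $a$ is

$$S_a(t)=F_a(H(t)),\qquad F_a(x)=\sum_s p_s e^{-\lambda_{as}x}. \tag{2.2}$$

### 2.1 Compatible and equivalent models

Two models are *compatible* if they give the same curves $S_0,S_1$ on $[0,\tau]$. This is necessary for both to hold in the same population.

They are *equivalent* if $\tilde F_a(x)=F_a(cx)$ for $a=0,1$ and some $c>0$. This means that, up to one common factor, the relative hazard $\lambda_{aX_S}$ has the same distribution under both models in each arm. Equivalent models have the same population effect, since

$$\mathrm{HR}_{pop}=\mathbb E\log\lambda_{1X_S}-\mathbb E\log\lambda_{0X_S}. \tag{2.3}$$

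Two operations produce equivalent models. *Relabeling* the subgroups maps $\eta$ to

$$(1-p,\ \beta_T+\beta_{TS},\ -\beta_S,\ -\beta_{TS}). \tag{2.4}$$

If $p=1/2$, one can also *exchange* $\lambda_{10}$ and $\lambda_{11}$, which maps $\eta$ to

$$(1/2,\ \beta_T+\beta_S+\beta_{TS},\ \beta_S,\ -2\beta_S-\beta_{TS}). \tag{2.5}$$

We call $\eta$ *homogeneous* if $\beta_S=\beta_{TS}=0$. In that case $p$ plays no role.

### 2.2 What the population curves determine

We prove in Theorem 7.4 that there are no other ambiguities: **if $S_0\not\equiv S_1$, any two compatible models of the form (2.1) are equivalent.** Unless they are homogeneous, their parameters differ at most by (2.4) and (2.5). If $S_0\equiv S_1$, every compatible model has $\mathrm{HR}_{pop}=0$. Hence $\mathrm{HR}_{pop}$ never depends on the binary variable used to define it.

**Remark 2.1.**

(i) Suppose that $S_0\not\equiv S_1$ and that (2.1) holds, not homogeneously, for a variable with prevalence $p$. Then (2.1) fails for every binary variable whose prevalence is neither $p$ nor $1-p$. If it holds for a second variable and $p\ne1/2$, the two variables have the same value of $|\beta_{TS}|$.

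(ii) The roles of $X_T$ and $X_S$ can be interchanged. Consider blinded data, in which $X_S$ is known and $X_T$ is not, and suppose that the pooled curves of the two subgroups differ. Under 1:1 allocation these curves determine $|\beta_T|$ and $|\beta_T+\beta_{TS}|$. Under known unequal allocation they also determine the signs.

## 3 Identification for finitely many subgroups

We now let $X_S$ take finitely many values, with arbitrary prevalences $p_s>0$ and relative hazards $\lambda_{as}>0$. We keep (2.2), (2.3) and the definitions of Section 2.1. Competing models may have different numbers of subgroups.

The curves are *algebraically dependent* if $R(S_0(t),S_1(t))=0$ on $[0,\tau]$ for some nonzero polynomial $R$. Theorem 7.5 gives the following classification.

| Population curves | Compatible models | $\mathrm{HR}_{pop}$ |
|---|---|---|
| algebraically independent | all equivalent | determined |
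| dependent and distinct | not all equivalent | unbounded |
| identical | not all equivalent | zero |

The first case is the typical one. It holds whenever the $\lambda_{as}$ are linearly independent over $\mathbb Q$. For two subgroups with $S_0\not\equiv S_1$, Lemmas 7.2 and 7.3 show that it holds as soon as one ratio $\lambda_{as}/\lambda_{a's'}$ is irrational.

**Remark 3.1.** Suppose that the overall population has proportional hazards, so that $S_1=S_0^r$ with $r\neq1$. If $r$ is irrational, the curves are algebraically independent, and the model can hold only for partitions that have no effect on the hazard in either arm.

Rational values of $r$ behave differently. Take three subgroups with prevalences $(\frac14,\frac12,\frac14)$, relative hazards $(2,1+\nu,2\nu)$ under control, and $(1,\nu,1)$ under treatment. Then $F_0=F_1^2$, so the population hazard ratio is exactly $1/2$. Nevertheless,

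$$\mathrm{HR}_{pop}=-\log2-\tfrac12\log\frac{1+\nu}{2\sqrt\nu},$$

which takes every value in $(-\infty,-\log2]$ as $\nu>0$ varies. The conclusion of Section 2 therefore fails for three subgroups.

## 4 Consistency of an unrecorded subgroup

We return to model (2.1). We observe $n$ i.i.d. copies of the follow-up time, the event indicator and $X_T$, but not $X_S$. The censoring time $C\le\tau$ is independent of the survival time and the covariates. The parameter lies in the compact set

$$\Theta=\{\eta:\ p_{\min}\le p\le1-p_{\min},\ \ |\log(\lambda_{as}/\lambda_{a's'})|\le B\text{ for all }a,s,a',s'\},$$

where $B>0$ and $p_{\min}\in(0,1/2)$ are given. The baseline hazard and the censoring distribution are unknown.

### 4.1 Consistency hypotheses

Let $w(p)=1$ or $w(p)=\max\{p,1-p\}$. These weights compare the subgroups with each other and with the population, respectively. Put $\mu(\eta)=w(p)|\beta_{TS}|$. For a margin $0<\theta_c\le\max_\Theta\mu$ we test

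$$H_0:\mu(\eta)\ge\theta_c\quad\text{against}\quad H_1:\mu(\eta)<\theta_c. \tag{4.1}$$

Write $\Lambda_{a,\eta}=-\log F_a$ and $\Psi_\eta=\Lambda_{1,\eta}\circ\Lambda_{0,\eta}^{-1}$. In terms of the population cumulative hazards $A_a=-\log S_a$, the model says that

$$A_1=\Psi_\eta(A_0), \tag{4.2}$$

with $A_0$ unrestricted. Each $\Lambda_{a,\eta}'(x)$ is a weighted mean of $\lambda_{a0}$ and $\lambda_{a1}$, so $e^{-B}\le\Psi_\eta'\le e^B$.

Let $\bar\mu(\eta)$ be the largest value of $\mu$ among the parameters in $\Theta$ with the same function $\Psi_\eta$. By Section 2,

$$\bar\mu(\eta)=\begin{cases}w(p)|\beta_{TS}|,& S_0\not\equiv S_1,\ p\ne1/2,\\ w(1/2)\max\{|\beta_{TS}|,|\beta_{TS}+2\beta_S|\},& S_0\not\equiv S_1,\ p=1/2,\\ 2Bw(1/2),&S_0\equiv S_1.\end{cases}$$

### 4.2 Testing methodology

Fix a time $\tau_0\le\tau$. Let $Y_a(t)$ be the number of patients at risk in arm $a$.

> **Algorithm 1** (Test for (4.1) without subgroup labels)
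>
> (1) Calculate the Nelson–Aalen estimators $\hat A_0,\hat A_1$ of the two arms.
>
> (2) Calculate
> $$T_n=\min_{\eta\in\Theta:\,\mu(\eta)\ge\theta_c}\ \sup_{t\le\tau_0}\big|\hat A_1(t)-\Psi_\eta(\hat A_0(t))\big|.$$
>
> (3) Reject $H_0$ whenever
> $$T_n>c_n(\alpha):=2\sqrt{\frac n\alpha}\Big(\frac{e^B}{Y_0(\tau_0)}+\frac1{Y_1(\tau_0)}\Big),\tag{4.3}$$
> where $1/0=\infty$.

Theorem 7.8 shows that this test has level $\alpha$ for every $n$. Its power tends to one if $\theta_c>\bar\mu(\eta)$. If $\theta_c\le\bar\mu(\eta)$, no level-$\alpha$ test has power above $\alpha$.

### 4.3 Optimal rates

It remains to determine how far $\theta_c$ must exceed $\bar\mu(\eta)$. Assume $S_0\not\equiv S_1$ and put $\Delta_a=\lambda_{a1}-\lambda_{a0}$. We call $\eta$ *singular* if exactly one of $\Delta_0,\Delta_1$ is zero, or if

$$\Delta_1=-\Delta_0\ne0\quad\text{and}\quad p^2\lambda_{01}\lambda_{11}=(1-p)^2\lambda_{00}\lambda_{10}. \tag{4.4}$$

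We call $\eta$ *regular* if it is neither homogeneous nor singular. Theorem 7.9 shows that, at every interior point of $\Theta$, the following order of $\theta_c-\bar\mu(\eta)$ is sufficient for Algorithm 1 and necessary for any level-$\alpha$ test.

| Type of $\eta$ | Exponent $m$ | Order of $\theta_c-\bar\mu(\eta)$ |
|---|---|---|
| regular | 1 | $n^{-1/2}$ |
| singular | 2 | $n^{-1/4}$ |
| homogeneous | 4 | $n^{-1/8}$ |

**Remark 4.1.** Suppose that the treatment is effective and exactly consistent, that is, $\beta_T\neq0$ and $\beta_{TS}=0$.

(i) If the hidden subgroup is prognostic and $p\neq1/2$, then $\eta$ is regular. A small margin $\theta_c$ requires a sample size of order $\theta_c^{-2}$, the same order as with labels.

(ii) If it is not prognostic, the required order is $\beta_T^{-2}\theta_c^{-8}$. By (7.7) and (7.8), this holds uniformly over $0<|\beta_T|\le B/2$ and small $\theta_c$.

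## 5 A CANTOS-motivated case study

Koletzko et al. (2026) imitate the CANTOS trial with $n=5500$, $p=0.25$, $(\beta_T,\beta_S,\beta_{TS})=(-0.25,-0.2,\log1.1)$, $h_0=e^{-9.3}$ and at most 2000 days of follow-up. The subgroup variable is sex.

**Identification.** This parameter is regular, and $e^{-0.2}$ is irrational. Every finite partition of this population that satisfies the Cox model therefore has the same population effect $-0.25+0.25\log1.1$. No binary variable with a prevalence other than 25% or 75% satisfies the model.

**Consistency testing.** The signal behind these conclusions is very weak. We have $H(\tau)<0.183$ and $A_0(\tau)<0.175$. The functions $\Lambda_{a,\eta}'$ are decreasing, and their values at the endpoints show that the population hazard ratio stays in $[0.7952,0.7965]$. More precisely, it stays within $0.00075$ of $r=0.796$.

Now take $w=1$ and the margin $\theta_c=\log1.6$ of that study, with $B\ge1/2$ and $p_{\min}\le1/4$. Consider the model with $p=1/2$ and

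$$(\lambda_{00},\lambda_{01},\lambda_{10},\lambda_{11})\propto(0.88,\ 1.12,\ r+0.12\sqrt r,\ r-0.12\sqrt r).$$

It has $|\beta_{TS}|>0.51$, so it belongs to $H_0$. By (7.8), its population hazard ratio is within $10^{-6}$ of $r$. The bound (7.10) then shows that every level-$\alpha$ test without labels has power at most

$$\alpha+0.0008\sqrt{5500\cdot0.175/1.59}<\alpha+0.02 .$$

A trial of this size thus needs the labels, even though the rate is parametric. Heckman and Taber (1994) give a related warning about identification results for duration models.

## 6 Concluding remarks and future research

The Cox interaction model places strong restrictions on the population it describes. When the two arms differ, it can hold for several binary variables only if they share their parameters up to explicit symmetries. The population effect is then intrinsic. With more subgroups, algebraic dependence of the two survival curves is the only obstruction.

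These statements rely on exact proportional hazards and on finitely many subgroups. Algorithm 1 attains the optimal rates, but its critical value is conservative and we make no claim about optimal constants. Efficient procedures at regular points, and the optimal rates for three or more subgroups, remain open.

## References

Andersen, P. K., Ø. Borgan, R. D. Gill and N. Keiding (1993). *Statistical Models Based on Counting Processes*. Springer.

Ax, J. (1971). On Schanuel's conjectures. *Ann. Math.* 93, 252–268.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23, 221–233.

Ding, Y., H.-M. Lin and J. C. Hsu (2016). Subgroup mixable inference on treatment efficacy in mixture populations, with an application to time-to-event outcomes. *Stat. Med.* 35, 1580–1594.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

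Elbers, C. and G. Ridder (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econ. Stud.* 49, 403–409.

Fei, T., J. J. Hanfelt and L. Peng (2024). Latent class proportional hazards regression with heterogeneous survival data. *Stat. Interface* 17.

Ford, I., J. Norrie and S. Ahmadi (1995). Model inconsistency, illustrated by the Cox proportional hazards model. *Stat. Med.* 14, 735–746.

Fried, M. and A. Schinzel (1972). Reducibility of quadrinomials. *Acta Arith.* 21, 153–171.

Heckman, J. and B. Singer (1984). The identifiability of the proportional hazard model. *Rev. Econ. Stud.* 51, 231–241.

Heckman, J. J. and C. R. Taber (1994). Econometric mixture models and more general models for unobservables in duration analysis. *Stat. Methods Med. Res.* 3, 279–299.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.

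Koletzko, L., H. Dette, B. Bornkamp, F. Bretz and Z. K. Lange (2026). Testing for subgroup treatment effect consistency in the Cox model. arXiv:2608.02591.

Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.

Rotnitzky, A., D. R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

Schinzel, A. (2000). *Polynomials with Special Regard to Reducibility*. Cambridge University Press.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1265–1269.

Wu, R., M. Zheng and W. Yu (2016). Subgroup analysis with time-to-event data under a logistic-Cox mixture model. *Scand. J. Statist.* 43, 863–878.

## 7 Supplementary Material

We use two results from algebra.

* **(A)** (Ax, 1971, Theorem 3.) If $y_1,\dots,y_k\in\mathbb C[[x]]$ have no constant term and are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.
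* **(L)** (The generalized Lüroth theorem; Schinzel, 2000, Theorems 3 and 4.) A field between $\mathbb R$ and $\mathbb R(z_1,\dots,z_d)$ that has transcendence degree one and contains a nonconstant polynomial equals $\mathbb R(g)$ for a polynomial $g$.

An *exponential sum* is a finite linear combination of functions $e^{-\lambda x}$ with $\lambda\ge0$. We repeatedly use that the functions $x^ke^{-\lambda x}$ are linearly independent.

### 7.1 Identification

Each $F_a$ is an analytic decreasing bijection $\mathbb R\to(0,\infty)$ with nonvanishing derivative. For two compatible models, $\varphi=\tilde F_0^{-1}\circ F_0$ is an analytic increasing bijection of $\mathbb R$ with $\varphi(0)=0$ and $\tilde H=\varphi\circ H$. Therefore

$$F_a=\tilde F_a\circ\varphi,\qquad a=0,1, \tag{7.1}$$

first on $[0,H(\tau)]$ and then on $\mathbb R$ by analyticity. If $\varphi$ is linear, the models are equivalent. Conversely, if $F_1\circ F_0^{-1}=\tilde F_1\circ\tilde F_0^{-1}$, the choice $\tilde H=\varphi\circ H$ makes the models compatible. Analyticity also shows that $S_0,S_1$ are algebraically dependent if and only if $F_0,F_1$ are.

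We next write $F_a$ as a polynomial. Identify the rational span of the $\lambda_{as}$ with $\mathbb Q^d\subset\mathbb R^d$. The $\lambda_{as}$ then form a finite subset of the open half-space on which the natural linear form is positive. Such a set lies in the interior of a simplicial cone with generators in this half-space, and by density the generators can be chosen rational.

After dividing by a common denominator, we obtain $\mathbb Q$-linearly independent numbers $\omega_1,\dots,\omega_d>0$ of which every $\lambda_{as}$ is a nonnegative integer combination. Thus

$$F_a(x)=f_a(e^{-\omega_1x},\dots,e^{-\omega_dx}), \tag{7.2}$$

where $f_a$ is a polynomial with nonnegative coefficients, $f_a(0)=0$ and $f_a(1,\dots,1)=1$. The functions $e^{-\omega_jx}$ are algebraically independent.

**Lemma 7.1.** *If $\varphi$ in (7.1) is not linear, then $F_0$ and $F_1$ are algebraically dependent.*

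*Proof.* Use (7.2) for both models. The $d+\tilde d$ power series $-\omega_jx$ and $-\tilde\omega_j\varphi(x)$ are linearly independent over $\mathbb Q$, because $x$ and $\varphi(x)$ are linearly independent over $\mathbb R$. They generate $\mathbb C(x,\varphi)$, which has transcendence degree at most two.

Let $K$ and $\tilde K$ be the fields generated by the $e^{-\omega_jx}$ and by the $e^{-\tilde\omega_j\varphi(x)}$. By (A), their compositum has transcendence degree at least $d+\tilde d-1$.

By (7.1), both fields contain $\mathbb C(F_0,F_1)$. If this field has transcendence degree $k$, the compositum has degree at most $k+(d-k)+(\tilde d-k)$. Hence $k\le1$. ∎

**Lemma 7.2.** *If $F_0,F_1$ are algebraically dependent, there are real polynomials $g,P_0,P_1$ without constant terms such that $f_a=P_a(g)$. The exponential sum $W(x)=g(e^{-\omega_1x},\dots,e^{-\omega_dx})$ satisfies $F_a=P_a(W)$ and $\mathbb R(W)=\mathbb R(F_0,F_1)$.*

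*Proof.* By (L), $\mathbb R(f_0,f_1)=\mathbb R(g)$ for a polynomial $g$, and we may assume $g(0)=0$. Write $f_a=P(g)/Q(g)$ with coprime $P,Q$. Bézout's identity shows that $Q(g)$ divides $1$ in $\mathbb R[z_1,\dots,z_d]$, so $Q$ is constant. Finally, $P_a(0)=f_a(0)=0$. ∎

The next lemma is an analogue for exponential sums of the indecomposability of trinomials (Fried and Schinzel, 1972).

**Lemma 7.3.** *Let $W\neq0$ be an exponential sum without constant term, and let $P$ be a polynomial with $P(0)=0$ and $\deg P\ge2$. If $F=P(W)$ has at most two terms, then $W$ has one term.*

*Proof.* We work in the ring of exponential sums with complex coefficients. Let $\mathrm{lo}(U)$ and $\mathrm{hi}(U)$ be the smallest and largest exponents $\lambda$ in $U\ne0$. Both are additive under multiplication, so a divisor of a single term is a single term. Since $W$ divides $F$, this settles the case in which $F$ has one term.

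Let $F=be^{-\lambda x}+b'e^{-\lambda'x}$ with $\lambda<\lambda'$ and $bb'\ne0$. Let $z$ be a complex root of $P'$. Then $W-z$ divides both $F'=P'(W)W'$ and $F-P(z)$. Hence it divides

$$U=F'+\lambda'(F-P(z))=b(\lambda'-\lambda)e^{-\lambda x}-\lambda'P(z).$$

*Case 1: $P'(0)=0$.* Take $z=0$. Then $W$ divides a single term.

*Case 2: $P'(0)\ne0$.* Then $\mathrm{lo}(W)=\mathrm{lo}(F)=\lambda$, whereas $\mathrm{hi}(W)=\mathrm{hi}(W-z)\le\mathrm{hi}(U)=\lambda$. ∎

**Theorem 7.4 (Two subgroups).** *If $S_0\not\equiv S_1$, two compatible models of the form (2.1) are equivalent. Either both are homogeneous with the same $\beta_T$, or $\tilde\eta$ is obtained from $\eta$ by applying none, one or both of (2.4) and (2.5). The operation (2.5) occurs only if $p=1/2$.*

*Proof.* Suppose that $\varphi$ is not linear. By Lemma 7.1 and (7.1), Lemma 7.2 applies to both models. It gives $F_a=P_a(W)$ and $\tilde F_a=\tilde P_a(\tilde W)$. In the field of quotients of analytic functions on $\mathbb R$,

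$$\mathbb R(W)=\mathbb R(F_0,F_1)=\mathbb R(\tilde W\circ\varphi).$$

Hence $\tilde W\circ\varphi=M(W)$ for a Möbius transformation $M$. Since $\tilde P_0\circ M=P_0$ has no finite pole, $M$ is affine. Letting $x\to\infty$ gives $M(z)=cz$. In particular, $\deg\tilde P_a=\deg P_a$.

If $P_0$ and $P_1$ both have degree one, then $F_0$ and $F_1$ are proportional. They are then equal, since $F_a(0)=1$, and this is excluded. Otherwise Lemma 7.3 shows that $W$ and $\tilde W$ are single exponentials. But then $\tilde W\circ\varphi=cW$ forces $\varphi$ to be linear, a contradiction.

The models are therefore equivalent. If one is homogeneous, so is the other, with the same $\beta_T$. Otherwise the relative hazard takes two values in some arm. After relabeling and rescaling, the two models have the same prevalence and the same relative hazards in that arm. In the other arm, equality of the distributions leaves only the possibility of exchanging two distinct values, which requires $p=1/2$. ∎

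**Theorem 7.5 (Finitely many subgroups).** *Consider a model with finitely many subgroups, and the class of all such models compatible with it.*

*(i) If $S_0,S_1$ are algebraically independent, all models in the class are equivalent.*

*(ii) If $S_0,S_1$ are algebraically dependent and $S_0\not\equiv S_1$, then $|\mathrm{HR}_{pop}|$ is unbounded over the class.*

*(iii) If $S_0\equiv S_1$, the class consists of all models with $\tilde F_0=\tilde F_1$, each with a suitable baseline hazard. They all have $\mathrm{HR}_{pop}=0$.*

*Proof.* Part (i) is Lemma 7.1. Part (iii) follows from (7.1), its converse and (2.3).

*Proof of (ii).* Put $\bar f_a(z)=f_a(z,\dots,z)$. For $\zeta\in(0,1)$ and $M>1$ define

$$\tilde F_a(x)=\bar f_a\big(\zeta e^{-x}+(1-\zeta)e^{-Mx}\big).$$

This is the Laplace transform of a sum $Z_a$ of $J_a$ independent variables, each equal to $1$ with probability $\zeta$ and to $M$ otherwise. Here $J_a\geq1$ is independent of the summands and has generating function $\bar f_a$. Taking one subgroup for each value of an independent pair $(Z_0,Z_1)$ gives a finite model.

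Let $g,P_a$ be as in Lemma 7.2. Since $F_0'(0)\ne0$, the polynomial $P_0$ is invertible near $g(1,\dots,1)$. Near $1$, both $F_1\circ F_0^{-1}$ and $\tilde F_1\circ\tilde F_0^{-1}$ therefore equal $P_1\circ P_0^{-1}$. By analyticity they agree on $(0,\infty)$, so the new model is compatible for a suitable baseline hazard.

The common function equals $\bar f_1\circ\bar f_0^{-1}$ and is not the identity. We may thus choose $\zeta$ with $\bar f_0(\zeta)\ne\bar f_1(\zeta)$. With probability $\bar f_a(\zeta)$ we have $1\le Z_a\le\deg\bar f_a$, and otherwise $M\le Z_a\le M\deg\bar f_a$. By (2.3),

$$\mathrm{HR}_{pop}=\big(\bar f_0(\zeta)-\bar f_1(\zeta)\big)\log M+O(1)\qquad(M\to\infty).\qquad∎$$

### 7.2 Stability of the identification

Fix $L>0$ and put

$$\rho(\eta,\eta^*)=\sup_{0\le z\le L}|\Psi_\eta(z)-\Psi_{\eta^*}(z)|.$$

By analyticity, $\rho(\eta,\eta^*)=0$ if and only if $\Psi_\eta=\Psi_{\eta^*}$. Below, $c$ and $C$ are positive constants that may change from line to line.

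**Lemma 7.6.** *Let $\eta^\circ\in\Theta$ have $F_0\ne F_1$ and be regular ($m=1$) or singular ($m=2$). Then $\rho(\eta,\eta^\circ)\ge c|\eta-\eta^\circ|^m$ for $\eta\in\Theta$ near $\eta^\circ$. In the singular case there is a direction $v$, with zero $p$-component and nonzero $\beta_{TS}$-component, such that $\partial_v\Psi_{\eta^\circ}\equiv0$.*

*Proof.* Define $y_a(\eta,x)=\Lambda_{a,\eta}^{-1}(\Lambda_{a,\eta^\circ}(x))$, which is jointly analytic. Put $\Gamma(\eta)=y_1(\eta,\cdot)-y_0(\eta,\cdot)$, so that $\Gamma(\eta^\circ)=0$. At $z=\Lambda_{0,\eta^\circ}(x)$,

$$\Psi_\eta(z)-\Psi_{\eta^\circ}(z)=\Lambda_{1,\eta}(y_0)-\Lambda_{1,\eta}(y_1).$$

This difference is comparable in absolute value to $|\Gamma(\eta)(x)|$. It therefore suffices to study $\Gamma$ as a smooth map into $C[0,\Lambda_{0,\eta^\circ}^{-1}(L)]$.

A direction $v$ is described by the derivatives $\dot p$ of $p$ and $e_{as}$ of $\log\lambda_{as}$, where $e_{00}=0$. Put $\delta_a=e_{a1}-e_{a0}$, so that the $\beta_{TS}$-component of $v$ is $\delta_1-\delta_0$. At $\eta^\circ$ define

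$$q_{as}(x)=\frac{p_s\lambda_{as}e^{-\lambda_{as}x}}{-F_a'(x)},\qquad \bar e_a=\sum_sq_{as}e_{as},\qquad Q_a(x)=\frac{e^{-\lambda_{a1}x}-e^{-\lambda_{a0}x}}{-F_a'(x)}.$$

Differentiating $F_{a,\eta}(y_a)=F_{a,\eta^\circ}(x)$ gives

$$\partial_vy_a=\dot p\,Q_a-x\bar e_a. \tag{7.3}$$

If $\dot p=0$, a second differentiation gives

$$\partial_v^2y_a=x^2R_a-x\sum_sq_{as}(e_{as}^2-2e_{as}\bar e_a), \tag{7.4}$$

where

$$R_a=\sum_sq_{as}\lambda_{as}(e_{as}-\bar e_a)^2=q_{a0}q_{a1}\delta_a^2\,(q_{a1}\lambda_{a0}+q_{a0}\lambda_{a1}).$$

The coefficients of the powers of $x$ in (7.3) and (7.4) are quotients of exponential sums, and $x$ is transcendental over the field of such quotients. This has two consequences.

* $\partial_v\Gamma=0$ if and only if $\dot p(Q_1-Q_0)=0$ and $\bar e_0=\bar e_1$.
* If $\dot p=0$ and $R_0\ne R_1$, then $\partial_v^2\Gamma$ is not in the range of the derivative $D\Gamma$.

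If $\Delta_a=0$, then $Q_a=0$. Otherwise the two limits of $Q_a$ at $\pm\infty$ are $-1/(p_0\lambda_{a0})$ and $1/(p_1\lambda_{a1})$, in some order. So $Q_0=Q_1$ would imply homogeneity or $F_0=F_1$. Every $v$ in the kernel of $D\Gamma$ therefore has $\dot p=0$.

*Case 1: $\Delta_a=0\ne\Delta_{a'}$.* Here $\bar e_a=p_0e_{a0}+p_1e_{a1}$ is constant, while $q_{a'1}$ is not. The kernel is given by $e_{a'0}=e_{a'1}=\bar e_a$ and $e_{00}=0$, so it is one-dimensional. Its nonzero elements have $\delta_{a'}=0\ne\delta_a$, and hence $R_{a'}=0<R_a$.

*Case 2: $\Delta_0\Delta_1\ne0$.* Here

$$\bar e_a=e_{a0}+\delta_aq_{a1},\qquad q_{a1}(x)=\frac1{1+e^{\Delta_ax-\gamma_a}},\qquad\gamma_a=\log\frac{p_1\lambda_{a1}}{p_0\lambda_{a0}}.$$

A nonzero $v$ in the kernel must have $\delta_0\delta_1\ne0$. Then $q_{01}$ and $q_{11}$ have the same complex poles. The poles of $q_{a1}$ are $(\gamma_a+(2k+1)\pi i)/\Delta_a$, $k\in\mathbb Z$, so $(\Delta_1,\gamma_1)=\pm(\Delta_0,\gamma_0)$. The plus sign gives $F_0=F_1$, and the minus sign is (4.4). Thus $D\Gamma$ is injective at regular points.

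Under (4.4) we have $q_{11}=q_{00}$. The kernel is the line given by $e_{01}=e_{10}$ and $e_{11}=0$. On it, $\delta_1=-\delta_0$ and

$$R_1-R_0=q_{00}q_{01}\delta_0^2(\lambda_{11}-\lambda_{00}).$$

If $\lambda_{11}=\lambda_{00}$, then (4.4) gives $\lambda_{10}=\lambda_{01}$ and $p=1/2$, so that $F_0=F_1$. This is excluded, and hence $R_0\ne R_1$.

At regular points the lemma follows from injectivity of $D\Gamma$. At singular points, let the unit vector $v$ span the kernel, and write $\eta-\eta^\circ=tv+k$ with $k\perp v$. Then

$$\Gamma(\eta)=D\Gamma\,k+\tfrac12t^2\partial_v^2\Gamma+O(|k|^2+|t||k|+|t|^3).$$

The linear map $(k,t')\mapsto D\Gamma\,k+t'\partial_v^2\Gamma$ is injective on $v^\perp\times\mathbb R$. The first two terms therefore have norm at least $c(|k|+t^2)$, and the remainder is $o(|k|+t^2)$. This gives the bound with $m=2$. In both singular cases $v$ has $\dot p=0$ and $\delta_1\neq\delta_0$, as required. ∎

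**Lemma 7.7.** *Let $\eta^*$ be an interior point of $\Theta$ with $F_0\ne F_1$. Let $m$ be its exponent, put $\bar\mu=\bar\mu(\eta^*)$, and fix $L'>0$.*

*(i) For all $\eta\in\Theta$, $\ \rho(\eta,\eta^*)\ge c\,(\mu(\eta)-\bar\mu)_+^m$.*

*(ii) For every sufficiently small $u>0$ there is $\eta\in\Theta$ with $\mu(\eta)\ge\bar\mu+u$ and $\sup_{[0,L']}|\Psi'_\eta-\Psi'_{\eta^*}|\le Cu^m$.*

*Proof. Case 1: $\eta^*$ is regular or singular.* By Theorem 7.4, the set $\mathcal F=\{\eta\in\Theta:\Psi_\eta=\Psi_{\eta^*}\}$ consists of at most four interior points. They all have the same type. Indeed, relabeling preserves the type, and for $p=1/2$ condition (4.4) would imply $F_0=F_1$.

If (i) fails, there are $\eta_j$ with $\mu(\eta_j)>\bar\mu$ and $\rho(\eta_j,\eta^*)/(\mu(\eta_j)-\bar\mu)^m\to0$. Along a subsequence, $\eta_j\to\eta^\circ\in\mathcal F$. Since $\mu$ is Lipschitz and $\mu(\eta^\circ)\le\bar\mu$, we have $\mu(\eta_j)-\bar\mu\le C|\eta_j-\eta^\circ|$. This contradicts Lemma 7.6.

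For (ii), choose $\eta^\circ\in\mathcal F$ with $\mu(\eta^\circ)=\bar\mu$. Let $v$ be the $\beta_{TS}$-direction in the regular case, and the direction from Lemma 7.6 in the singular case. Take $\eta=\eta^\circ+tv$, with $t$ chosen so that $\mu$ increases by $u$. Then $|t|\le Cu$, and Taylor's theorem gives (ii). In the singular case the linear term vanishes, because $\partial_v\Psi_{\eta^\circ}\equiv0$ implies $\partial_v\Psi'_{\eta^\circ}\equiv0$.

*Case 2: $\eta^*$ is homogeneous.* Here $\bar\mu=0$ and $\Psi_{\eta^*}(z)=rz$ with $r=e^{\beta_T^*}\ne1$.

*Proof of (i).* For $\eta\in\Theta$ put $D=\Lambda_{1,\eta}-r\Lambda_{0,\eta}$. With $\ell=e^{-B}L$ we have $\rho(\eta,\eta^*)\ge\sup_{[0,\ell]}|D|$. Moreover,

$$D'=\frac N{F_0F_1},\qquad N=rF_0'F_1-F_0F_1',$$

and $N$ solves the fourth-order equation

$$\prod_{s,s'}\Big(\frac d{dx}+\lambda_{0s}+\lambda_{1s'}\Big)N=0.$$

Let $N_{\eta,\xi}$ be the solution with initial values $\xi\in\mathbb R^4$. The function

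$$(\eta,\xi)\mapsto\sup_{0\le x\le\ell}\Big|\int_0^x\frac{N_{\eta,\xi}}{F_0F_1}\Big|$$

is continuous and positive on the compact set $\Theta\times\{|\xi|=1\}$. By linearity in $\xi$, it is at least $c|\xi|$ for all $\eta\in\Theta$ and all $\xi$. The first four derivatives of $D$ at zero are bounded by $C|\xi|$, where $\xi$ denotes the initial values of $N$.

Let $\kappa_k$ be the $k$th cumulant of $\lambda_{1X_S}$, and let $\kappa_k'$ be $r$ times that of $\lambda_{0X_S}$. Then $|D^{(k)}(0)|=|\kappa_k-\kappa_k'|$, and so

$$\epsilon:=\max_{2\le k\le4}|\kappa_k-\kappa_k'|\le C\rho(\eta,\eta^*). \tag{7.5}$$

The cumulants of orders two to four of $\lambda_{aX_S}$ are

$$p_0p_1\Delta_a^2,\qquad p_0p_1(p_0-p_1)\Delta_a^3,\qquad p_0p_1(1-6p_0p_1)\Delta_a^4.$$

Consequently,

$$\kappa_2\kappa_4-\kappa_3^2=-2\kappa_2^3,\qquad \kappa_2'\kappa_4'-\kappa_3'^2=-2\kappa_2'^3/r. \tag{7.6}$$

Put $V=\max\{\kappa_2,\kappa_2'\}$, which is bounded on $\Theta$. All cumulants in (7.6) are at most $CV$ in absolute value. Subtracting the two identities gives $|\kappa_2^3-\kappa_2'^3/r|\le C\epsilon V$. Since also $|\kappa_2^3-\kappa_2'^3|\le3\epsilon V^2$, we obtain

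$$|1-1/r|\,V^3\le C\epsilon V.$$

Finally, $\mu(\eta)\le C(|\Delta_0|+|\Delta_1|)\le C\sqrt V$. Together with (7.5), this yields

$$\rho(\eta,\eta^*)\ge c\,|\beta_T^*|\,\mu(\eta)^4, \tag{7.7}$$

where $c$ depends only on $\Theta$ and $L$.

*Proof of (ii).* Take $p=1/2$ and

$$(\lambda_{00},\lambda_{01},\lambda_{10},\lambda_{11})=(1-u,\ 1+u,\ r+\sqrt r\,u,\ r-\sqrt r\,u).$$

Division by $1-u$ restores $\lambda_{00}=1$ and does not change $\Psi_\eta$. For small $u$ this parameter lies in $\Theta$. It has $|\beta_{TS}|\ge2u$, and hence $\mu(\eta)\ge u$.

Before this normalization, $F_0(x)=e^{-x}\cosh(ux)$ and $F_1(x)=e^{-rx}\cosh(\sqrt r\,ux)$. Put

$$\psi(t)=\frac{\tanh\sqrt t}{\sqrt t}=\sum_{k\ge0}\frac2{t+(k+1/2)^2\pi^2},$$

so that $|\psi'|\le1/3$ on $[0,\infty)$. At $z=\Lambda_{0,\eta}(x)$,

$$|\Psi_\eta'(z)-r|=\frac{ru^2x\,|\psi(u^2x^2)-\psi(ru^2x^2)|}{1-u\tanh(ux)}\le\frac{r|r-1|u^4x^3}{3(1-u)}. \tag{7.8}$$

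Since $x\le z/(1-u)$, this proves (ii). ∎

### 7.3 Validity and optimality of the test (4.3)

For statements about power, we fix the true parameter $\eta^*\in\Theta$, the baseline hazard, the censoring distribution and $\mathbb P(X_T=1)\in(0,1)$. We assume $H(\tau_0)>0$ and $\mathbb P(C\ge\tau_0)>0$, and we take $L=A_0(\tau_0)$ and $L'=A_0(\tau)$.

**Theorem 7.8 (Validity of the test (4.3)).** *For every $n$ and every distribution in $H_0$, the test (4.3) rejects with probability at most $\alpha$. Its power tends to one if $\theta_c>\bar\mu(\eta^*)$. If $\theta_c\le\bar\mu(\eta^*)$, every level-$\alpha$ test has power at most $\alpha$.*

*Proof.* Let $N_a$ count the observed events in arm $a$. The process $M_a=N_a-\int Y_a\,dA_a$ is a martingale in the filtration of the unlabeled data, and $\mathbb EM_a(\tau)^2=\mathbb EN_a(\tau)$ (Andersen et al., 1993). Since $N_0+N_1\le n$, Doob's maximal inequality shows that the event

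$$E_\alpha=\Big\{\max_a\sup_{t\le\tau}|M_a(t)|\le\sqrt{n/\alpha}\Big\}$$

has probability at least $1-\alpha$.

If $Y_a(\tau_0)>0$, then $\hat A_a-A_a=\int dM_a/Y_a$ on $[0,\tau_0]$. As $1/Y_a$ is nondecreasing, integration by parts gives, on $E_\alpha$,

$$\sup_{t\le\tau_0}|\hat A_a(t)-A_a(t)|\le\frac{2\sqrt{n/\alpha}}{Y_a(\tau_0)}.$$

Every $\Psi_\eta$ is Lipschitz with constant $e^B$, and $A_0$ maps $[0,\tau_0]$ onto $[0,L]$. By (4.2), on $E_\alpha$ and simultaneously for all $\eta\in\Theta$,

$$\Big|\sup_{t\le\tau_0}|\hat A_1(t)-\Psi_\eta(\hat A_0(t))|-\rho(\eta,\eta^*)\Big|\le c_n(\alpha). \tag{7.9}$$

Under $H_0$ we may take $\eta=\eta^*$, which proves the statement about the level.

Next let $\rho_0=\min\{\rho(\eta,\eta^*):\eta\in\Theta,\ \mu(\eta)\ge\theta_c\}$ and fix $\varepsilon\in(0,1)$. By (7.9), the test rejects on $E_{\varepsilon/2}$ whenever $\rho_0>c_n(\alpha)+c_n(\varepsilon/2)$.

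Each $Y_a(\tau_0)$ is binomial, with success probability at least some $y>0$ that is uniform over $\Theta$. For $n\ge16/(\varepsilon y)$, Chebyshev's inequality shows that both are at least $ny/2$ with probability at least $1-\varepsilon/2$. Hence there is a constant $C_1$ such that

$$\sqrt n\,\rho_0\ge C_1\quad\Longrightarrow\quad\text{power}\ge1-\varepsilon. \tag{$\star$}$$

Since $\rho_0$ is bounded, enlarging $C_1$ removes the restriction on $n$. If $\theta_c>\bar\mu(\eta^*)$, then $\rho_0>0$ by compactness, and the power tends to one.

If $\theta_c\le\bar\mu(\eta^*)$, some model in $H_0$ is compatible with the true one. It gives the same distribution of the data, which proves the last statement. ∎

**Theorem 7.9 (Optimal rates).** *Let $\eta^*$ be an interior point of $\Theta$ with $S_0\not\equiv S_1$ and exponent $m\in\{1,2,4\}$. For every $\varepsilon\in(0,1)$ there are constants $c,C>0$ such that the following holds for all $n$.*

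*(i) If $\theta_c\ge\bar\mu(\eta^*)+Cn^{-1/(2m)}$, the test (4.3) has power at least $1-\varepsilon$.*

*(ii) If $\theta_c\le\bar\mu(\eta^*)+cn^{-1/(2m)}$, every level-$\alpha$ test based on the unlabeled data has power at most $\alpha+\varepsilon$.*

*Proof.* Part (i) follows from $(\star)$ and Lemma 7.7(i).

*Proof of (ii).* Let $\eta\in\Theta$ satisfy $\mu(\eta)\ge\theta_c$. Give this model the cumulative baseline hazard $\Lambda_{0,\eta}^{-1}(A_0)$, and keep the allocation probability and the censoring distribution. It belongs to $H_0$, and its control arm has the true distribution.

In the treatment arm, the two hazards with respect to $dA_0$ are $g^*=\Psi_{\eta^*}'(A_0)$ and $g=\Psi_\eta'(A_0)$. Writing $T_{\rm obs}$ for the follow-up time, the Kullback–Leibler divergence per patient is

$$\mathbb E\Big[X_T\int_0^{T_{\rm obs}}\Big(g^*\log\frac{g^*}g-g^*+g\Big)dA_0\Big]\le L'\sup_{[0,\tau]}\frac{(g^*-g)^2}g .$$

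By Pinsker's inequality, the power of any level-$\alpha$ test is at most

$$\alpha+\sup_{[0,L']}|\Psi_\eta'-\Psi_{\eta^*}'|\ \sqrt{\frac{nL'}{2\inf_{[0,L']}\Psi_\eta'}}. \tag{7.10}$$

Now take $\eta$ from Lemma 7.7(ii) with $u=cn^{-1/(2m)}$. Since $\Psi_\eta'\ge e^{-B}$, the second term in (7.10) is at most a constant times $c^m$. This is below $\varepsilon$ for small $c$. ∎
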